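# Undecidability of exhaustive bound tightening with dominating columns

Claude

*Autonomous unpublished manuscript*

**Abstract** Predictive bound analysis, introduced by Gamrath, Koch, Martin, Miltenberger and Weninger, is a presolving technique that tightens variable bounds by means of dominating columns. For ordinary bound tightening on a linear program, the result of exhaustive application can be computed in polynomial time. We show that it cannot be computed at all once predictive bound analysis is added. For a fixed linear program in which only the bounds vary, it is undecidable whether the rules, applied in exact arithmetic, terminate or ever fix a given variable. This holds for every fair order of application. If bounds are rounded to integers, the fixing question is PSPACE-complete for a fixed matrix and objective. Both constructions use dominance chains of three variables. For undecidability this length is optimal: if no variable of a feasible linear program with finite bounds is both dominating and dominated, then all fair orders have the same rational limit. Deciding whether a variable is fixed in this limit is coNP-complete.

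**Mathematics Subject Classification** Primary 90C05 · 90C11; Secondary 68Q17 · 03D35

## 1 Introduction

Presolving simplifies an optimization problem by inexpensive local tests. Since one reduction may enable another, solvers repeat these tests in rounds and stop when progress becomes small. It is natural to ask what is lost by stopping, and whether the result of infinitely many rounds can be obtained directly.

For the classical bound tightening of Brearley et al. [7], this is well understood. Its rules are monotone: tighter input bounds give tighter output bounds. This property underlies the general theory of constraint propagation, see Apt [3]. Belotti et al. [4] showed that, for continuous variables, the limit of the iteration is the solution of a single linear program. Bordeaux et al. [6] made a similar observation and proved that, for integer variables, it is NP-complete to decide whether the limit is nonempty. Sofranac et al. [15] used the limit to measure how much progress practical stopping criteria give away.

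Dominating columns were used in linear programming by Andersen and Andersen [2] and are now a standard part of presolving [1, 10]. Gamrath et al. [9] derived new bounds from pairs of such columns, a technique they call *predictive bound analysis*. If only the resulting fixings are applied, there is at most one reduction per variable. We study the full technique, in which all improved bounds are kept. Its formulas resemble those of bound tightening, so one might hope to accelerate it as in [4].

We show that the answer depends on the longest chain in the dominance relation. For feasible linear programs with finite bounds, in exact arithmetic, the picture is as follows.

| Longest chain | Limit of the iteration | Is a given variable fixed in the limit? |
|---|---|---|
| one variable | unique, rational | polynomial time [4] |
| two variables | unique, rational (Theorem 3) | coNP-complete (Theorem 4) |
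| three variables | may depend on the order (Example 1) | undecidable, even if all orders agree (Theorem 1) |

With bounds rounded to integers, the last question is PSPACE-complete for a fixed matrix and objective (Theorem 2). To our knowledge, the strongest earlier hardness result for iterated activity-based tightening of linear constraints is the NP-completeness in [6].

We use known ideas from other areas. Simulating Turing machines by piecewise affine maps is standard, see Koiran et al. [11] and Siegelmann and Sontag [14]. Blondel et al. [5] ran such a simulation at a shrinking scale. Making a computation independent of delays goes back to Muller and Bartky [12]. The work here lies in realizing these ideas with valid presolving rules, which move each bound in only one direction and may be applied in any order.

Section 2 states the rules. Section 3 proves undecidability, and Sect. 4 treats integral bounds. Section 5 deals with chains of two variables, and Sect. 6 concludes.

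## 2 Notation and basics

We consider a feasible linear program (LP)

$$\min\{c^Tx \mid Ax\le b,\ \ell\le x\le u\} \tag{1}$$

with rational data and finite bounds. We call $[\ell,u]$ its *box* and put $\delta_j=u_j-\ell_j$. The variable $x_j$ is *fixed* if $\delta_j=0$. We write $t^+=\max\{t,0\}$.

Let $L_r$ and $U_r$ be the minimum and maximum of $A_{r\cdot}x$ over the box, and let $S_r=b_r-L_r$. Row $r$ is *redundant* if $U_r\le b_r$. Omitting the terms of $x_i$ and $x_j$ from the row gives the activities $L_r^{ij}$ and $U_r^{ij}$. Ordinary bound tightening is the rule

$$x_j\le \ell_j+\frac{S_r}{a_{rj}}\ \text{ if }a_{rj}>0,\qquad x_j\ge u_j-\frac{S_r}{|a_{rj}|}\ \text{ if }a_{rj}<0. \tag{T}$$

These bounds depend only on the bounds of the other variables, and they can only become tighter when the box shrinks.

For $j\ne i$, the variable $x_j$ *dominates* $x_i$, written $x_j\succ x_i$, if $c_j\le c_i$ and $a_{rj}\le a_{ri}$ for all $r$. The *height* of (1) is the largest number of terms in a sequence $x_{j_1}\succ x_{j_2}\succ\cdots$. It is infinite if two variables dominate each other. Thus the height is at most two exactly if no variable is both dominating and dominated.

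Let $x_j\succ x_i$, $P_j=\{r\mid a_{rj}>0\}$ and $N_i=\{r\mid a_{ri}<0\}$. By [9, Theorem 3(iii)–(vi)], each of the following bounds holds for at least one optimal solution:

$$x_j\ge\min\Big\{u_j,\ \max_{r\in N_i}\frac{b_r-L_r^{ij}-a_{ri}\ell_i}{a_{rj}}\Big\}, \tag{D1}$$

$$x_i\le\max\Big\{\ell_i,\ \min_{r\in P_j}\frac{b_r-L_r^{ij}-a_{rj}u_j}{a_{ri}}\Big\}, \tag{D2}$$

$$x_j\ge\min\Big\{u_j,\ \min_{r\in P_j}\frac{b_r-U_r^{ij}-a_{ri}\ell_i}{a_{rj}}\Big\}\quad\text{if }c_j\le0, \tag{D3}$$

$$x_i\le\max\Big\{\ell_i,\ \max_{r\in N_i}\frac{b_r-U_r^{ij}-a_{rj}u_j}{a_{ri}}\Big\}\quad\text{if }c_i\ge0. \tag{D4}$$

As in [9], a rule is used only if its set of rows is nonempty. Parts (i) and (ii) of that theorem are instances of (T), and the fixings in [9, Corollaries 1 and 2] are special cases of (D1)–(D4). All rules commute with translations, so the convention $\ell\ge0$ of [9] is immaterial. The quotients in (D1) and (D2) can be rewritten as

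$$u_j-\frac{S_r-|a_{ri}|\delta_i}{|a_{rj}|}\qquad\text{and}\qquad \ell_i+\frac{S_r-a_{rj}\delta_j}{a_{ri}}. \tag{2}$$

**Definition 1** A *rule instance* is (T) for one row and variable, or one of (D1)–(D4) for one pair. Applying it replaces the current bound if the new bound is tighter; this is called a *step*. A *run* applies an infinite sequence of rule instances in a fair order, that is, each occurs infinitely often. Its boxes are nested and converge to its *limit*. The run *terminates* if it makes finitely many steps. The LP is *sequential* if from every reachable box at most one other box can be reached in one step.

All runs of a sequential LP pass through the same sequence of distinct boxes. In our constructions we switch off three of the rules by a slack variable.

**Lemma 1** *Suppose a variable $w\in[0,W]$ has coefficient $-1$ in every row and is in no dominance relation. Suppose each row $r$ can be satisfied by a point of the box with $w=0$, and that $\sum_j|a_{rj}|\delta_j\le W$, where the sum omits $w$. Then the LP is feasible, and (T), (D1) and (D2) do not change the box.*

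*Proof* We have $S_r\ge W$ for all $r$, and every point of the box with $w=W$ is feasible. Moreover, $S_r\ge|a_{rj}|\delta_j$ for every variable, including $w$, and $S_r\ge|a_{rj}|\delta_j+|a_{ri}|\delta_i$ whenever $x_j\succ x_i$. The claim follows from (T) and (2). □

The rules for dominating columns are not monotone: raising $\ell_i$ weakens (D3).

**Example 1** Consider

$$\begin{aligned}\min\ &-3x_1-2x_2-x_3+4w\\ \text{s.t. }&x_1+x_2+x_3-w\le3,\\ &x_1,x_3\in[0,2],\quad x_2\in[0,3],\quad w\in[0,7].\end{aligned}$$

Here $x_1\succ x_2\succ x_3$. By Lemma 1 and the signs of the costs, only (D3) can make a step. It gives $x_1\ge1-\ell_2$, $x_1\ge0$ and $x_2\ge1$. Depending on which pair is treated first, the run ends with $(\ell_1,\ell_2)=(1,1)$ or $(0,1)$.

## 3 Dominance chains of three variables

Example 1 shows that the rules can subtract one bound from another, but also that the outcome may depend on timing. We first turn the rules into a simple model of computation. We then program this model so that timing plays no role.

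### 3.1 Register systems

**Definition 2** A *register system* consists of a rational $R>0$, functions $\varphi_1,\dots,\varphi_K\colon\mathbb R^K\to\mathbb R$ with $K\ge2$, and a permutation $\pi$ of $\{1,\dots,K\}$. Each $\varphi_k$ is the maximum of finitely many rational affine *pieces* $g^Ty+g_0$ that satisfy $|g_0|\le R$ and $g_j\ge0$ for all $j\in\{1,\dots,K\}\setminus\{\pi(k)\}$.

In a state $y\in[-R,R]^K$, register $k$ is *enabled* if $\max\{-R,\varphi_k(y)\}<y_k$. *Firing* it replaces $y_k$ by this smaller value.

Given a register system, choose an integer $M$ with $M\ge1+\sum_{j=1}^K|g_j|$ for all pieces. Then $|g^Ty+g_0|\le MR$ on $[-R,R]^K$.

The associated LP stores each register in three bounds. For $y,y',y''\in[-R,R]^K$, its box is

$$x_k\in[-y_k,R],\quad x_k'\in[-y_k',7R],\quad x_k''\in[-2R,y_k''],\quad z\in[0,4R],\quad w\in[0,32MR].$$

The variables $x_k$, $x_k'$ and $z$ have cost $-1$, the variables $x_k''$ have cost $1$, and $w$ has cost $2$. For every $k$, with $l=\pi(k)$, there are the rows

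$$x_k+M(x_l'+x_l''+z)+g^Tx''-w\le4MR-g_0\quad\text{for each piece of }\varphi_k, \tag{3}$$

$$x_k'+z-x_k-w\le0, \tag{4}$$

$$-x_k-x_l'-x_l''-w\le-R. \tag{5}$$

We refer to them as $(3)_k$, $(4)_k$ and $(5)_k$. In $(3)_k$ all coefficients of $x''$ are nonnegative, and that of $x_l''$ is $M+g_l\in[1,2M]$.

**Lemma 2** *This LP is feasible, has height three, and has no redundant row. The possible steps are exactly those of the following assignments that decrease their left-hand side:*

(a) $y_k:=\max\{-R,\ \varphi_k(y'')+M(y''_{\pi(k)}-y'_{\pi(k)})\}$,

(b) $y_k':=y_k$,

(c) $y_k'':=y_k'$.

*Proof* Throughout, $l=\pi(k)$. Comparing columns gives

$$x_k\succ x_l',\qquad x_k\succ x_l'',\qquad x_k\succ z,\qquad x_l'\succ z. \tag{6}$$

There are no other relations, for the following reasons.

- A variable dominated by $x_k$ has a positive entry in $(3)_k$, so it is $x_l'$, $z$ or some $x_j''$. For $j\ne l$, row $(5)_{\pi^{-1}(j)}$ excludes $x_j''$.
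- A variable dominated by $x_l''$ has a positive entry in $(3)_k$ and cost at least $1$. So it is some $x_j''$ with $j\ne l$, which is excluded in the same way.
- A variable dominated by $x_l'$ has a positive entry in $(4)_l$, so it is $z$.
- No variable other than $z$ has a positive entry in all rows (4), so $z$ dominates nothing.
- The variable $w$ has the unique largest cost, so it dominates nothing.

Hence the height is three, and $w$ is in no dominance relation.

Next we verify the other hypotheses of Lemma 1. Set $w=0$. With all variables at their lower bounds, the left side of (3) is at most $2MR$, while its right side is at least $3MR$. Row (4) holds for $x_k'=-y_k'$, $z=0$, $x_k=R$. Row (5) holds for $x_k=R$, $x_l'=7R$. Apart from $w$, each domain has length at most $8R$, and the absolute coefficients of each row sum to at most $4M$. So the LP is feasible, and only (D3) and (D4) can make steps.

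The maximal activities of (3), (4) and (5) are at least $9MR$, $10R$ and $0$. These exceed the right-hand sides, so no row is redundant.

We now evaluate (D3) for the four pairs in (6).

*Pair $x_k\succ x_l'$.* The relevant rows are $(3)_k$, with quotients
$$-(g^Ty''+g_0)-M(y_l''-y_l').$$
This gives (a).

*Pair $x_k\succ z$.* The quotients are
$$4MR-7MR-My_l''-(g^Ty''+g_0)\le-MR\le-y_k,$$
so there is no step.

*Pair $x_k\succ x_l''$.* The quotients are
$$-7MR-g_0-\sum_{j\ne l}g_jy_j''+2R(M+g_l)\le-2MR\le -y_k,$$
so there is no step.

*Pair $x_l'\succ z$.* Row $(4)_l$ has quotient $-y_l\le R$. The other relevant rows are $(3)_k$, with quotients
$$\frac{4MR-R-My_l''-(g^Ty''+g_0)}{M}\ge R.$$
The minimum is $-y_l$, which gives (b).

By the signs of the costs, (D4) applies only to $x_k\succ x_l''$. The only relevant row is $(5)_k$, with quotient $(-R-y_l'+R)/(-1)=y_l'$. This gives (c). □

The other reductions discussed in [9] do not apply to this LP. It has no singleton column and no binary variable, and $w$ connects all rows. Each variable has an entry whose sign is opposite to that of its cost, which rules out duality fixing.

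**Lemma 3** *Suppose at most one register is enabled in every state reachable from $y^0$. Then the LP with $y=y'=y''=y^0$ is sequential and carries out each firing in three steps. The variable $x_k$ becomes fixed exactly if register $k$ reaches $-R$. The variables $x_k'$, $x_k''$, $z$ and $w$ are never fixed.*

*Proof* If $y=y'=y''$, the only possible step is (a) for the enabled register $k$, if there is one. The right-hand sides of (a) do not depend on $y$, so afterwards only (b) for $k$ is possible. This step does not decrease any right-hand side of (a), so next only (c) for $k$ is possible. Now $y=y'=y''$ is the state after the firing. The statements on fixed variables follow from the definition of the box. □

### 3.2 Loop programs

**Definition 3** A *loop program* acts on a vector $\xi\in\mathbb R^\nu$. In each *round* it updates $\xi_1,\dots,\xi_\nu$ in this order. Update $k$ is either a *sum instruction*

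$$\xi_k:=\Big(\mu_k+\sum_{l\ne k}\lambda_{kl}\xi_l\Big)^+$$

with rational $\mu_k$ and rational $\lambda_{kl}\ge0$, or, for $k\ge2$, a *complement instruction* $\xi_k:=1-\xi_{k-1}$. We write $\xi^t$ for the vector after round $t$. The start vector $\xi^0$ must satisfy $\xi^0_k=1-\xi^0_{k-1}$ for every complement instruction.

Our Turing machines are deterministic and have one tape over $\{0,1\}$, with blank $0$. They start in a non-halting state and halt by accepting or rejecting. The next lemma adapts the standard encoding [11, 14] to Definition 3.

**Lemma 4** *For every Turing machine there is a loop program, and for every input a start vector computable in polynomial time, such that the following holds for all $t$ up to the halting time.*

(i) *We have $\xi^t\in[0,1]^\nu$.*

(ii) *The pair $(\xi^t_{\nu-1},\xi^t_\nu)$ is $(0,0)$, $(1,0)$ or $(1,1)$ according as the machine is still running, has rejected or has accepted after $t$ moves.*

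(iii) *If the input and the head stay within $p$ consecutive cells, all entries of $\xi^t$ are multiples of $1/(2\cdot3^p)$.*

*Proof* We first allow coefficients $\lambda_{kl}$ of both signs and values in $[0,2]$. Let $\omega_i$ be the symbol at position $i$ relative to the head. Store one 0/1 indicator per state, and the numbers

$$\gamma_L=\sum_{i\ge1}2\omega_{-i}3^{-i},\qquad\gamma_R=\sum_{i\ge1}2\omega_{i-1}3^{-i}.$$

A round begins by computing $(3\gamma-1)^+$ and $(3\gamma-2)^+$ for $\gamma=\gamma_L,\gamma_R$. Their differences are $\omega_{-1}$ and $\omega_0$.

Consider a triple $\tau$ consisting of a non-halting state, a value $a$ for $\omega_{-1}$, and a value $b$ for $\omega_0$. Its indicator $\chi_\tau$ is the positive part of the sum of the three corresponding indicators minus $2$. Suppose the machine writes $b'$ in this situation. The new pair $(\gamma_L,\gamma_R)$ is

$$\Big(\frac{\gamma_L+2b'}3,\ 3\gamma_R-2b\Big)\quad\text{or}\quad\Big(3\gamma_L-2a,\ \frac{2a+\gamma_R+2(b'-b)/3}{3}\Big)$$

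for a move to the right or left, respectively. Each of these affine functions $f$ is at most $3$ on $[0,1]$. Hence $(f-3+3\chi_\tau)^+$ is the new value if $\chi_\tau=1$, and is $0$ otherwise. Compute these numbers for all $\tau$, and overwrite $\gamma_L$ and $\gamma_R$ by their respective sums. Finally, overwrite each state indicator by the sum of those $\chi_\tau$ that lead to this state.

No instruction reads its own target. All values lie in $[0,2]$, and under the assumption of (iii) they are multiples of $3^{-p}$.

Now halve all values and constant terms. Insert a complement instruction after each instruction, and replace every term $-\lambda\xi_l$ with $\lambda>0$ by $\lambda\xi_{l+1}-\lambda$. Append two sum instructions, which compute twice the sum of the halved indicators of the halting states and of the accepting states. The start vector contains the halved initial configuration, zeros for all other sum instructions, and the corresponding complements. □

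### 3.3 Enforcing the order of execution

Registers can only decrease, so we store each value relative to a decreasing clock $s_0>s_1>\cdots$. We use two clocks, the second with a positive integer parameter $\Delta$.

| Clock | $s_t$ | $\sigma(s)$ | $\eta(s)$ | $\alpha$ |
|---|---|---|---|---|
| geometric | $4^{-t}$ | $4s$ | $s$ | $4$ |
| arithmetic | $-3\Delta t$ | $s+3\Delta$ | $\Delta$ | $1$ |

With $\eta_t=\eta(s_t)>0$, both satisfy

$$s_{t-1}=\sigma(s_t)=s_t+3\eta_t,\qquad\eta_{t-1}=\alpha\eta_t .$$

In round $t$, a value $\xi\in[0,1]$ is stored as $s_t+\eta_t\xi$. This is smaller than every value stored in round $t-1$.

For a program from Lemma 4, we use registers $v_k,e_k,d_k$ for $1\le k\le\nu$, and two further registers $d_0$ and $q$. Register $v_k$ stores $\xi_k$, register $e_k$ detects that $v_k$ has been updated, and $d_k$ releases the next instruction.

For a sum instruction, let $s$ abbreviate $\sigma^{-1}(d_k)$ and put

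$$\varphi_{v_k}=\max\Big\{\sigma(d_{k-1})+d_{k-1}-d_k,\ \ s+\mu_k\eta(s)+\sum_{l<k}\lambda_{kl}(v_l-s)+\sum_{l>k}\lambda_{kl}\frac{v_l-d_k}{\alpha}\Big\}.$$

For a complement instruction, put

$$\varphi_{v_k}=2d_{k-1}+\eta(d_{k-1})-v_{k-1}.$$

The other functions are

$$\varphi_{e_k}=\max\{d_{k-1},\,2v_k-e_k\},\qquad\varphi_{d_k}=e_k\quad(1\le k\le\nu),$$

$$\varphi_{d_0}=\max\{\sigma^{-1}(d_\nu),\ \sigma^{-1}(d_0)+3(v_{\nu-1}-d_0)\},\qquad\varphi_q=q+d_\nu-v_\nu .$$

In the order listed, the only register that can have a negative coefficient is $d_k$, $v_{k-1}$, $e_k$, none, $d_0$ and $v_\nu$. No register occurs in this role for two functions, so the assignment extends to a permutation $\pi$ as in Definition 2. The initial state is

$$d_0=s_1,\qquad q=0,\qquad e_k=d_k=s_0,\qquad v_k=s_0+\eta_0\xi_k^0\quad(1\le k\le\nu).$$

For the geometric clock, all constant terms vanish and we take $R=2$. For the arithmetic clock, we assume that the machine halts within $T$ moves. We then take an integer $R$ exceeding $3\Delta T$ and the absolute values of all constant terms.

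**Lemma 5** *In every reachable state at most one register is enabled, and all registers other than $q$ are greater than $-R$. If the machine does not halt, there are infinitely many firings and $q$ remains $0$. If it rejects, there are finitely many firings and $q$ remains $0$. If it accepts, there are finitely many firings and $q$ ends at $-R$.*

*Proof* Fix $t\ge1$ such that the machine is still running after $t-1$ moves. For $k\ge1$, call $v_k$ *new* if it equals $s_t+\eta_t\xi_k^t$, and call $e_k$ or $d_k$ new if it equals $s_t$. Define *old* in the same way with $t-1$.

Consider a state with $d_0=s_t$ and $q=0$ in which an initial segment of

$$v_1,e_1,d_1,\ v_2,e_2,d_2,\ \dots,\ v_\nu,e_\nu,d_\nu \tag{7}$$

is new and the rest is old. We regard $d_0$ as new. The initial state has this form for $t=1$. We claim that among the registers (7), exactly the first old one is enabled, if there is one, and that firing makes it new.

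*Register $v_k$ of a sum instruction.* If $d_{k-1}$ and $d_k$ are both old or both new, then so is $v_k$. The first piece equals $d_k+3\eta(d_k)>v_k$, so $v_k$ is not enabled. Otherwise $d_{k-1}=s_t$ and $d_k=s_{t-1}$. Then $v_l$ is new for $l<k$ and old for $l>k$, and the two pieces equal

$$s_t\qquad\text{and}\qquad s_t+\eta_t\Big(\mu_k+\sum_{l<k}\lambda_{kl}\xi_l^t+\sum_{l>k}\lambda_{kl}\xi_l^{t-1}\Big).$$

Their maximum is the new value of $v_k$.

*Register $v_k$ of a complement instruction.* If $d_{k-1}$ is old, then $v_k$ is old and $v_{k-1}$ is at most its old value. Hence
$$\varphi_{v_k}\ge s_{t-1}+\eta_{t-1}(1-\xi_{k-1}^{t-1})=v_k.$$
If $d_{k-1}$ is new, then so is $v_{k-1}$, and $\varphi_{v_k}$ is the new value of $v_k$.

*Register $e_k$.* If $v_k$ and $e_k$ are both old or both new, then $v_k\ge e_k$ and thus $\varphi_{e_k}\ge e_k$. Otherwise $v_k$ is new and $e_k$ is old. Then $d_{k-1}=s_t$ and $2v_k-e_k\le s_t-\eta_t$, so $\varphi_{e_k}=s_t$.

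*Register $d_k$.* It is enabled exactly if $e_k$ is new and $d_k$ is old, and then it receives $s_t$.

All new values exceed $-R$ by the choice of $R$. This proves the claim.

While $d_\nu$ is old, $\varphi_{d_0}\ge\sigma^{-1}(s_{t-1})=d_0$. Also $v_\nu\le s_{t-1}=d_\nu$, because $\xi_\nu^{t-1}=0$. So neither $d_0$ nor $q$ is enabled, and the registers (7) fire one after another. Once all of them are new,

$$\varphi_{d_0}=s_{t+1}+3\eta_t\xi_{\nu-1}^t,\qquad\varphi_q=q-\eta_t\xi_\nu^t .$$

Note that $s_{t+1}+3\eta_t\ge s_t$, and apply Lemma 4(ii). If the machine is still running, only $d_0$ is enabled, and firing it produces the first state of round $t+1$. If the machine has rejected, no register is enabled. If it has accepted, only $q$ is enabled. No other function reads $q$, so $q$ repeatedly decreases by $\eta_t$ until it is cut off at $-R$. □

### 3.4 Undecidability

**Theorem 1** *There are fixed rational data $A,b,c$ of height three, a variable $x_q$, and an algorithm that assigns bounds $\ell,u$ to every Turing machine and input, with the following properties. The resulting LP is feasible and sequential, and initially $x_q\in[0,2]$.*

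(i) *If the machine halts, every run terminates and fixes $x_q$ to $2$.*

(ii) *Otherwise no run terminates, the domain of $x_q$ never changes, and every domain in the limit has length at least $2$.*

*Proof* Apply Lemma 4 to a universal machine whose halting states all accept. Use the geometric clock, and let $x_q$ be the LP variable $x_k$ belonging to register $q$. The register system does not depend on the input, which enters only through the initial state. Hence it affects only the bounds of the LP. The assertions follow from Lemmas 2, 3 and 5. For the last one, note that $R=2$ and that all registers stay nonnegative if the machine does not halt. □

**Corollary 1** *For feasible LPs of height three with finite bounds, the following holds, even if all runs are promised to have the same limit.*

(i) *It is undecidable whether the runs terminate, and whether they fix a given variable, either after finitely many steps or in the limit.*

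(ii) *No algorithm computes the limit bounds with absolute error less than $1$.*

(iii) *On instances where a fixing occurs, no computable function of the input size bounds the number of steps before the first fixing.*

(iv) *For every $0<\varepsilon<1$, no algorithm distinguishes instances where no variable is fixed from instances where at least a fraction $1-\varepsilon$ of the variables is fixed.*

*Proof* By Theorem 1, a violation of (i), (ii) or (iii) would decide the halting problem.

For (iv), add many variables $p_i\in[0,2]$ of cost $-1$, each with its own row $p_i+z-x_q-w\le0$. The relations (6) persist, and the only new ones are $p_i\succ z$. Lemma 1 still applies, and the new rows do not enter (D3) or (D4) for the old pairs. The only additional steps raise the lower bound of $p_i$ to that of $x_q$. Thus all $p_i$ are fixed if the machine halts, and no variable is fixed otherwise. □

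## 4 Integral bounds

Theorem 1 uses ever smaller improvements. To exclude them, assume that the initial bounds are integers and that each proposed bound is rounded outward to an integer. After scaling, this describes any fixed absolute precision. Every run now terminates, but its result remains hard to predict.

**Theorem 2** *With integral bounds, it is PSPACE-complete to decide whether some run fixes a given variable. Hardness holds for sequential LPs with a fixed matrix $A$ and a fixed objective $c$ of height three, where only $b,\ell,u$ are given, in binary.*

*Proof* Every reachable box is integral and lies in the initial box. A sequence of steps can therefore be guessed in polynomial space, and membership follows from Savitch's theorem, NPSPACE = PSPACE [13].

For hardness, fix a machine that decides a PSPACE-complete language within $p$ cells and $T$ moves, where $p$ and $\log T$ are polynomial in the input length. Use the arithmetic clock with $\Delta=2\cdot3^p$. The linear coefficients of the pieces do not depend on the input, and their constant terms are fixed multiples of $\Delta$. Hence $M$, $A$ and $c$ are fixed, while $R$, $b$, $\ell$ and $u$ can be computed in polynomial time.

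By Lemma 4(iii) and the proof of Lemma 5, the registers take only integral values. So every proposed bound that improves the box is an integer. A proposed bound that does not improve an integral box does not improve it after rounding either. Rounding therefore has no effect. By Lemmas 3 and 5, the LP is sequential, and $x_q$ becomes fixed exactly if the machine accepts. □

The hardness proof does not depend on the direction of rounding. It thus also applies when all variables are declared integer and the same rules are used.

## 5 Dominance chains of two variables

We return to exact arithmetic and show that height three is necessary in Theorem 1. In this section $B^0=[\ell^0,u^0]$ denotes the initial box of an LP of height at most two.

### 5.1 Uniqueness of the limit

Let $J$ and $I$ be the disjoint index sets of the dominating and the dominated variables. Among the optimal solutions, choose $x^*$ to maximize the secondary objective

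$$\sum_{j\in J}x_j-\sum_{i\in I}x_i .$$

Such a point can be computed in polynomial time.

**Lemma 6** *A step applied to a box $B$ with $x^*\in B\subseteq B^0$ does not cut off $x^*$.*

*Proof* Rule (T) cuts off no feasible point of $B=[\ell,u]$. Let $x_j\succ x_i$. Then $x_j^*=u_j$ or $x_i^*=\ell_i$. Otherwise we could move a small amount from $x_i^*$ to $x_j^*$, as in [9, Lemma 1], preserving optimality and increasing the secondary objective.

If $x_j^*=u_j$, then $x^*$ satisfies (D1) and (D3). Otherwise $x_i^*=\ell_i$, and (D1) follows from feasibility. If (D3) were violated, every row in $P_j$ would be slack at $x^*$. Since $c_j\le0$, we could increase $x_j^*$ slightly, contrary to the choice of $x^*$.

Likewise, if $x_i^*=\ell_i$, then (D2) and (D4) hold. Otherwise $x_j^*=u_j$, and (D2) follows from feasibility. A violation of (D4) would make all rows in $N_i$ slack, and since $c_i\ge0$, we could decrease $x_i^*$. □

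The next proof rests on the following observation. At height two, a tightening that weakens one of the rules also forces the variable bounded by that rule to be fixed.

**Theorem 3** *For a feasible LP of height at most two with finite bounds, all runs have the same limit. This limit is computable, rational and of polynomial encoding length. Deciding whether a given variable is fixed in it is in coNP.*

*Proof* Call a box *closed* if it admits no step. Let $\mathcal C$ be the set of closed boxes $[\ell,u]$ with $x^*\in[\ell,u]\subseteq B^0$ such that, for every pair $x_j\succ x_i$,

$$\ell_i>\ell_i^0\ \Rightarrow\ \delta_j=0,\qquad\qquad u_j<u_j^0\ \Rightarrow\ \delta_i=0. \tag{8}$$

We first show that the limit $[\ell,u]$ of any run lies in $\mathcal C$. It contains $x^*$ by Lemma 6. It is closed because the proposed bounds depend continuously on the box and each rule instance is applied infinitely often.

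Suppose $x_j\succ x_i$ and $\ell_i>\ell_i^0$. As $x_i$ dominates no variable, its lower bound was raised only by (T). By monotonicity of (T), some row $r\in N_i$ proposes a bound of at least $\ell_i$ in the limit. This means $S_r\le|a_{ri}|\delta_i$. By (2), rule (D1) then proposes $x_j\ge u_j$, and closedness gives $\delta_j=0$. Similarly, $u_j<u_j^0$ yields a row $r\in P_j$ with $S_r\le a_{rj}\delta_j$, and (D2) gives $\delta_i=0$. So (8) holds.

Next let $\hat B=[\hat\ell,\hat u]\in\mathcal C$ and $\hat B\subseteq B\subseteq B^0$. We show that a step from $B=[\ell,u]$ preserves the inclusion $\hat B\subseteq B$. For (T), this follows from monotonicity and the closedness of $\hat B$.

For (D1) or (D3), write the proposed lower bound as $\min\{u_j,\Phi(B)\}$. If $x_j$ is fixed in $\hat B$, it is fixed to $x_j^*$, and Lemma 6 applies. Otherwise (8) gives $\hat\ell_i=\ell_i^0=\ell_i$. Apart from $\ell_i$, the function $\Phi$ depends only on the bounds of variables other than $x_i$ and $x_j$, and it does not decrease when these are tightened. Hence $\Phi(B)\le\Phi(\hat B)$. As $\hat B$ is closed and $\hat\ell_j<\hat u_j$, we have $\Phi(\hat B)\le\hat\ell_j$, as required.

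The argument for (D2) and (D4) is symmetric. Either $x_i$ is fixed in $\hat B$ and Lemma 6 applies, or (8) gives $\hat u_j=u_j$, and the proposed upper bound is at least $\hat u_i$.

Thus the limit of every run is the largest member of $\mathcal C$, and so it is unique.

Finally, the activities are linear in $(\ell,u)$. Membership in $\mathcal C$ is therefore expressed by a formula of polynomial size, built from weak linear inequalities by conjunction and disjunction. So $\mathcal C$ is a finite union of polytopes, each described by a subset of these inequalities. The limit is the unique maximizer of $\sum_j\delta_j$ over $\mathcal C$, and hence a vertex of one of the polytopes. It has polynomial encoding length and can be found by enumerating them. A member of $\mathcal C$ with $\delta_j>0$ certifies that $x_j$ is not fixed in the limit, and the limit itself is such a certificate whenever one exists. □

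### 5.2 Hardness of the limit

Systems of linear equations with minima and maxima can be NP-hard even with nonnegative coefficients, see Chatterjee et al. [8]. We need hardness for the particular solution approached by the iteration, and give a direct reduction.

**Theorem 4** *For feasible LPs of height two with finite bounds, it is coNP-complete to decide whether a given variable is fixed in the limit.*

*Proof* Membership is part of Theorem 3. For hardness, take a formula in conjunctive normal form with $\nu$ variables and $\kappa\ge2$ nonempty clauses. Let $y$ have a coordinate $y_0\in[-2,2]$ and coordinates $y_i,\bar y_i\in[-3,3]$ for the positive and negative literal of each variable $i$. For a literal $\lambda$, let $y_\lambda$ be its coordinate. Define nondecreasing functions by

$$\varphi_{y_1}=\tfrac43y_0,\qquad\varphi_{\bar y_1}=\tfrac23y_0,$$

$$\varphi_{y_{i+1}}=\max\{y_i,\bar y_i\}-2\cdot3^{-i-1},\qquad\varphi_{\bar y_{i+1}}=\min\{y_i,\bar y_i\}+2\cdot3^{-i-1},$$

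$$\varphi_{y_0}=\min_{\text{clauses }C}\ \max_{\lambda\in C}\ y_\lambda-3^{-\nu-1}.$$

For $t\in[-2,2]$, put $\tau_1=t$ and $\tau_{i+1}=3|\tau_i|-2$. Setting $y_0=t$ and evaluating the other functions in order gives a vector $Y(t)$ with

$$Y_0=t,\qquad Y_i=t+3^{-i}\tau_i,\qquad\bar Y_i=t-3^{-i}\tau_i .$$

By induction $|\tau_i|\le2\cdot3^{i-1}$, so all entries lie in $[-3,3]$.

We now realize these functions by (D3). Let $k$ range over all coordinates of $y$. Write each $\varphi_k$ as a minimum, over $\kappa$ groups, of the maximum of the affine pieces in the group, repeating groups if necessary. Each piece $g^Ty+g_0$ involves one coordinate, different from $k$, with a positive coefficient. Its absolute value is at most $4$.

Introduce $x_0\in[-2,2]$ and $x_k\in[-3,3]$ for the other coordinates. We identify $y_k$ with $-\ell_k$, so $y$ starts at its largest value. Add $z_1,\dots,z_\kappa\in[0,7]$ and $w\in[0,20\kappa]$. All costs are $-1$, except that $w$ has cost $1$. For each piece in group $p$ of $\varphi_k$, add the row

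$$x_k+z_p+2\sum_{p'\ne p}z_{p'}-g^Tx-w\le14(\kappa-1)-g_0 .$$

We have $x_k\succ z_p$ for all $k$ and $p$. There are no other relations: no other $x$-variable has a positive entry in the rows of $\varphi_k$; the variable $z_p$ has entry $2$ in the rows of group $p'\ne p$, where $z_{p'}$ and all $x$-variables have entries at most $1$; and $w$ has the unique largest cost and no positive entry. So the height is two.

Every row holds when all variables are at their current lower bounds, since $3+4\le14(\kappa-1)$. The sum in Lemma 1 is at most $12+7(2\kappa-1)\le20\kappa$. Thus Lemma 1 applies, and (D4) is excluded by the costs.

In (D3) for $x_k\succ z_p$, a row of group $p$ has quotient $-(g^Ty+g_0)$. A row of another group has quotient $7-(g^Ty+g_0)\ge3\ge u_k$ and does not matter. Hence this rule lowers $y_k$ to the maximum of $-u_k$ and the pieces of group $p$, if that is an improvement. In particular, a step never takes $y_k$ below $\varphi_k(y)$, and the limit $y^*$ satisfies

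$$y_k^*\le\max\{-u_k,\varphi_k(y^*)\}\quad\text{for all }k. \tag{9}$$

Suppose the formula is satisfiable, and describe a satisfying assignment by signs $\varepsilon_i$, with $+1$ for true. Put $\tau_\nu=\varepsilon_\nu$ and, going backwards, $\tau_i=\varepsilon_i(\tau_{i+1}+2)/3$. Then $\varepsilon_i\tau_i\in[1/3,1]$ and $\tau_{i+1}=3|\tau_i|-2$. For $t=\tau_1$, every true literal has $Y_\lambda(t)\ge t+3^{-\nu-1}$. Therefore $\varphi_k(Y(t))\ge Y_k(t)$ for all $k$. By monotonicity, $y\ge Y(t)$ throughout every run. So $y_0^*\ge-1$, and $x_0$ is not fixed in the limit.

Suppose the formula is unsatisfiable, and let $t=y_0^*$. By (9) and induction over $i$, we have $y^*\le Y(t)$. The assignment that makes variable $i$ true exactly if $\tau_i>0$ falsifies some clause. All literals of this clause have $Y_\lambda(t)\le t$, so $\varphi_{y_0}(y^*)<t$. Now (9) forces $t=-2$, which means that $x_0$ is fixed in the limit. □

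## 6 Conclusions

The linear program that computes the limit of ordinary bound tightening has no general counterpart for predictive bound analysis. With dominance chains of two variables the limit is still computable, but not in polynomial time unless P = NP. With chains of three variables it is not computable, and every computable stopping criterion that always stops must miss fixings that the rules would eventually find. Rounding the bounds restores termination but leaves a PSPACE-complete prediction problem.

These results concern the outcome of the rules (T) and (D1)–(D4). The constructed LPs are themselves solvable in polynomial time, and other reductions may simplify them. The results are also consistent with the practical gains reported in [9], which do not require exhaustive application. Our lower bounds use the rules (D3) and (D4), which involve maximal activities. We have not determined the complexity of the iteration restricted to (T), (D1) and (D2).
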